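# Inherently Sequential Waves: A Dichotomy for Time-Parallel Integration of Generalized KdV Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Time-parallel integrators replace time stepping by sweeps over a whole trajectory, and have produced large speedups for neuro-spectral PDE solvers. However, the number of sweeps grows with the strength of the nonlinearity, and it has been unclear whether a better method could avoid this. We determine when polylogarithmic depth is attainable for the periodic equation $u_t+u_{xxx}+\varepsilon f(u)_x=0$, for every rational polynomial flux $f$. If $\deg f\le3$, which covers the integrable KdV, modified KdV and Gardner equations, any inverse-polynomial residual is reached with polynomial work and polylogarithmic depth, even for large data and long horizons. If $\deg f\ge4$, the same task is P-hard: any Boolean circuit can be written into an initial condition with polynomially many Fourier modes, and its value read from one Fourier coefficient of the solution. Unless $\mathsf P=\mathsf{NC}$, an equation of this family can therefore be integrated with polynomial work in polylogarithmic depth exactly when its flux is at most cubic.

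## 1 Introduction

A spectral discretization turns many evolution equations into a system $\dot X=AX+\varepsilon F(X)$ with diagonal $A$. The PaPi scheme of Bizzi et al. (2026) solves such systems by Picard–Duhamel sweeps, each made of one batched evaluation of $F$ and one parallel scan. Its largest per-step gain over Runge–Kutta integration is reported on the Korteweg–de Vries (KdV) equation.

A sweep has logarithmic depth, so the remaining sequential cost is the number of sweeps. The available bound on that number grows at least linearly with the horizon times the Lipschitz constant of $\varepsilon F$. Bizzi et al. leave the improvement for strongly nonlinear problems to future work. Behind this lies a question about the equations themselves: *can a given nonlinear PDE be integrated in polylogarithmic depth by any method?*

Lower bounds for black-box vector fields cannot answer this, since a solver knows its equation and may exploit it in any way. We answer it for the family that contains the KdV benchmark. Specifically:

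- We give an algorithm of polynomial work and polylogarithmic depth for every flux of degree at most three. It requires no smallness of the nonlinearity.
- We prove that integration is P-hard for every flux of degree at least four. The equation is scalar, one-dimensional, unforced and has constant coefficients. The circuit is stored in the initial condition.
- We show that hardness holds for the exact solution and for every energy-admissible function with an inverse-polynomial residual. It therefore applies to solvers that minimize a residual.

For example, the KdV flux $3u^2$ is on the easy side, while $3u^2+\eta u^4$ is on the hard side for every rational $\eta\ne0$.

## 2 Related Work

**Time-parallel solvers.** Parareal (Lions et al., 2001), parallel Picard sampling (Shih et al., 2023) and PaPi all iterate on trajectories. Gonzalez et al. (2025) and Lu et al. (2026) relate the stability of a system to the conditioning of its trajectory residual. These works analyze particular iterations or objectives. Our lower bound concerns all algorithms.

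**Complexity of physical prediction.** Prediction is P-complete for several discrete models, including lattice gases (Moore & Nordahl, 1997), while some nonlinear cellular automata lie in NC (Moore, 2001). Liu et al. (2025) discuss what such results mean for machine learning. Computable analysis studies PDEs at exponentially fine accuracy, where even linear equations can be hard (Koswara et al., 2023). We work at inverse-polynomial accuracy.

**Computation by PDEs.** Tao (2017) obtained universal dynamics from wave equations with a designed potential. Cardona et al. (2021) proved Turing universality of the Euler equations on a designed high-dimensional manifold, and Cardona (2025) simulated machines with advice by ideal fluids. Steiglitz (2000) built logic from time-gated soliton collisions. We know of no earlier P-hardness theorem for generalized KdV equations, and no earlier classification of a family of nonlinear PDEs by parallel complexity.

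**Ideas we build on.** The algorithm uses the integrable lattices of Kac & van Moerbeke (1975) and Wadati (1976), and the solution of Lax equations by matrix factorization (Symes, 1982). The reduction uses designed resonant frequency sets, as in Colliander et al. (2010), and integration by parts in time, as in Babin et al. (2011). Producing a memory kernel from a bath of oscillators goes back to Ford et al. (1965), and replicating and restoring logical signals to von Neumann (1956). Stelzer et al. (2021) fold a network into one neuron with modulated delay loops. Our kernel cannot be modulated, so we use a different encoding.

## 3 Method

### 3.1 Background

Fix a polynomial $f$ with rational coefficients. On $\mathbb T=\mathbb R/2\pi\mathbb Z$, with normalized measure, consider
$$u_t+u_{xxx}+\varepsilon f(u)_x=0,\qquad u(0)=u_0.\tag{1}$$
Solutions conserve the mean, the $L^2$ norm and the energy $\mathcal E(u)=\int\big(\tfrac12u_x^2-\varepsilon\Phi(u)\big)$, where $\Phi(u)=\int_0^uf$.

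A real function $v\in C([0,T];H^1)$ is a **$\rho$-solution** if $v(0)=u_0$, its mean is constant, its residual $\mathcal R=v_t+v_{xxx}+\varepsilon f(v)_x$ lies in $C([0,T];H^{-1})$, and
$$\|\mathcal R(t)\|_{H^{-1}}\le\rho,\qquad \mathcal E(v(t))\le\mathcal E(u_0)+\rho\qquad(0\le t\le T).\tag{2}$$
The exact solution is a $\rho$-solution for every $\rho$.

An **instance of size $n$** consists of numbers $\varepsilon,T,\rho\in[1/n,n]$ and a real trigonometric polynomial $u_0$ whose degree and $H^1$ norm are at most $n$. All data are rational with at most $n$ bits, and $n$ is given in unary. The task $\mathrm{Integrate}(f)$ is to output a trigonometric polynomial within $L^2$ distance $\rho$ of $v(T)$ for some $\rho$-solution $v$, whenever one exists.

NC denotes computation by uniform Boolean circuits of polynomial size and polylogarithmic depth. We use three published facts.

1. Evaluating a topologically ordered NAND circuit on given inputs is P-complete (Ladner, 1975; Greenlaw et al., 1995).
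2. Products and inverses of rational matrices are in NC (Borodin et al., 1983; Berkowitz, 1984). So is the evaluation of elementary functions to polynomially many bits, by truncated series.
3. Equation (1) is locally well posed in $H^1(\mathbb T)$, and the solution continues while its $H^1$ norm stays bounded (Colliander et al., 2004).

### 3.2 Integration by Factorization

Let $\deg f\in\{2,3\}$. On a periodic grid with $J$ points and spacing $h=2\pi/J$, consider
$$\dot v_j=-3h^{-3}q(v_j)(v_{j+1}-v_{j-1}),\qquad q=1+\tfrac{\varepsilon h^2}{6}f',\qquad v_j(0)=u_0(jh).\tag{3}$$
This is consistent with (1) in a frame moving at speed $6/h^2$. Let $m$ be the mean of $u_0$ and $c_k=J^{-1}\sum_jv_je^{-ikjh}$. Our approximate solution is
$$v(t,x)=m+\sum_{0<|k|\le K}c_k(t)\,e^{ik(x+6t/h^2)}.\tag{4}$$

Factor $q(v)=q(0)(1+\alpha v)(1+\beta v)$ over $\mathbb C$. In the time $\theta=-3q(0)t/h^3$, the variables $U_j=(1+\alpha v_j)(1+\beta v_{j+1})$ solve the Kac–van Moerbeke lattice
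$$\partial_\theta U_j=U_j(U_{j+1}-U_{j-1}).\tag{5}$$
Let $L$ be the doubly infinite matrix with $L_{j,j+1}=1$, $L_{j+1,j}=U_j$ and other entries zero. The solution of (5) can be read from a triangular factorization of $e^{\theta L(0)^2}$, with no iteration on the nonlinearity.

> **Algorithm 1.** Integration for $\deg f\in\{2,3\}$.
> 1. Form $U(0)$ and $L(0)$, and set $\theta=-3q(0)T/h^3$.
> 2. For all $j$ in parallel, let $\mathcal M_j$ be $e^{\theta L(0)^2}$ restricted to indices $\le j$. Solve $\mathcal M_jx=e_j$ by least squares on a finite window, and set $R_j=1/x_j$.
> 3. Set $U_j(\theta)=U_j(0)R_{j+1}/R_j$.
> 4. Repeat with $\alpha$ and $\beta$ exchanged. The two results differ by $(\alpha-\beta)(v_j-v_{j+1})$.
> 5. Recover $c_k(T)$ from these differences and return (4).

### 3.3 Circuits from Resonant Waves

When $\deg f\ge4$, five Fourier modes can interact. For every integer $r$, the frequencies
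$$\mathsf a=2r^2-r-1,\quad \mathsf b=2r^2+r-1,\quad \mathsf c=2r^2,\quad \mathsf d=2r^2-1\tag{6}$$
resonate with frequency one:
$$1+\mathsf a+\mathsf b=\mathsf c+\mathsf d,\qquad 1+\mathsf a^3+\mathsf b^3=\mathsf c^3+\mathsf d^3.\tag{7}$$
We use many such blocks, indexed by $e=0,\dots,E$. In each block, three *pump* modes have a small amplitude $\sigma$ and one *signal* mode has amplitude $\sigma^{3/2}$. The PDE then reduces to oscillators $B_e$ coupled through the mode $z$ of frequency one:
$$z'=\sum_{e=0}^EB_e,\qquad B_e'=i\Big(\nu_e+\frac{\chi}{\xi_e}|B_e|^2\Big)B_e+\xi_ez,\qquad z(0)=0,\quad B_e(0)=B_e^0.\tag{8}$$
The initial amplitudes determine $\nu_e$, $\xi_e$ and $B_e^0$, and the choice of signal gives $\xi_e$ either sign.

The oscillators with $e\ge1$ supply a prescribed forcing and memory. As a result, $B=B_0/\xi_0$ approximately solves
$$B(t)=F(t)+\int_0^tG(t-s)\,\Psi(B(s))\,ds,\qquad \Psi(B)=|B|^2B.\tag{9}$$
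Finally, $F$ and $G$ are chosen so that successive pulses of $B$ evaluate the gates of a circuit. The cubic term removes errors at every gate, so polynomial accuracy suffices at each stage.

### 3.4 Complexity Bounds

The first theorem shows that strong nonlinearity alone does not force sequential computation.

**Theorem 1.** *If $\deg f\le3$, every instance has a $\rho$-solution, and $\mathrm{Integrate}(f)$ is in NC.*

The second shows that every other polynomial flux evaluates circuits.

**Theorem 2.** *Let $\deg f\ge4$. There are a constant $m$ and an NC algorithm with the following property. Given a NAND circuit with fixed inputs, $n$ nodes and value $\mathrm{val}\in\{0,1\}$, it produces an instance $(u_0,\varepsilon,T,\rho)$ of size $n^{O(1)}$, a frequency $k_0$ and a number $\Theta\ge10\rho$. The exact solution exists on $[0,T]$, and every $\rho$-solution satisfies*
$$\sup_{t\le T}\|v(t)-m\|_{H^1}\le\frac1n,\qquad \left|\frac{|\hat v_{k_0}(T)|}{\Theta}-\mathrm{val}\right|\le\frac15 .$$

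Together they give the classification.

**Corollary 3.**

*(a) If $\mathsf P\ne\mathsf{NC}$, then $\mathrm{Integrate}(f)$ is in NC if and only if $\deg f\le3$.*

*(b) If $\deg f\ge4$, computing one Fourier coefficient of the exact solution to inverse-polynomial accuracy is P-hard, even with $\varepsilon=1$ and $T\le1$.*

*(c) If $\deg f=4$, or if $\deg f>4$ and $\Phi$ is bounded above, then $\mathrm{Integrate}(f)$ is both P-hard and solvable in polynomial time.*

All proofs are in Appendix A.

### 3.5 Discussion

**Sweeps.** Suppose each sweep of a solver has polynomial work and polylogarithmic depth. For $\deg f\ge4$, polylogarithmically many sweeps cannot suffice on all instances unless $\mathsf P=\mathsf{NC}$. This holds for any linear splitting, quadrature, preconditioner or Newton correction.

**Learned solvers.** A network that is trained in advance and then evaluated in polynomial size and polylogarithmic depth is a nonuniform circuit. If it solved $\mathrm{Integrate}(f)$ with $\deg f\ge4$, every problem in P would have such circuits.

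**Scope.** These are worst-case results with large polynomial exponents. They do not preclude speedups on typical data, and Algorithm 1 is not proposed as a practical solver. Theorem 1 bounds the residual. Turning this into a distance from the exact solution requires a stability estimate for the instance.

## 4 Conclusions

For generalized KdV equations with polynomial flux, the boundary between parallel and sequential integration lies between degrees three and four, assuming $\mathsf P\ne\mathsf{NC}$. The integrable equations reduce to linear algebra. All the others carry out arbitrary polynomial-time computations, arbitrarily close to a constant state. Whether the same division holds for the sine-Gordon equation and its perturbations remains open.

**AI Use Statement.** This paper was written by an AI system. The proofs have not been machine-checked.

## Appendix A. Proof of the Complexity Bounds

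Lemmas 4 and 5 serve Theorem 1, and Lemmas 6–9 serve Theorem 2. Assume $n\ge2$. A quantity is *polynomial* if its modulus is at most $n^C$, where $C$ denotes constants depending only on $f$. Choosing a parameter *large* or *small* means taking it to be a sufficiently large fixed power of $n$, or the reciprocal of one, after all earlier choices. Convolution on $[0,t]$ is written $*$.

**Lemma 4.** *Let $\deg f\le3$. For $K$ large and then $J$ large, the solution of (3) exists on $[0,T]$, satisfies $|v_j|\le Cn^4$, and (4) is a $\rho$-solution.*

*Proof.* Write $\langle\cdot\rangle$ for the grid average, $D_j=v_{j+1}-v_{j-1}$ and $\nabla v_j=(v_{j+1}-v_j)/h$. The bracket $[a,b]=\langle v_j^a(v_{j+1}^b-v_{j-1}^b)\rangle$ is antisymmetric and vanishes for $a=0$. Hence
$$\Big\langle\int_0^{v_j}\frac{ds}{q(s)}\Big\rangle\quad\text{and}\quad\Big\langle\int_0^{v_j}\frac{s\,ds}{q(s)}\Big\rangle$$
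are conserved. With $q=q_0+q_1v+q_2v^2$, we also have
$$\big\langle(2v_j-v_{j+1}-v_{j-1})q(v_j)D_j\big\rangle=3q_1[2,1]+2q_2[3,1]=\varepsilon h^2\langle f(v_j)D_j\rangle .$$
So $\mathcal E_h=\big\langle\frac12(\nabla v_j)^2-\varepsilon\int_0^{v_j}f/q\big\rangle$ is conserved too.

While $\max|v_j|\le h^{-1/2}$, we have $\frac12\le q\le2$ on the range of integration, so $\langle v_j^2\rangle\le Cn^2$. Put $X=\langle(\nabla v_j)^2\rangle^{1/2}$. The discrete Sobolev inequality gives $\max v_j^2\le Cn(n+X)$. Conservation of $\mathcal E_h$ then gives $X^2\le Cn^5+Cn^4X$. Thus $X+\max|v_j|\le Cn^4$, and by continuity this holds for all times.

From now on, $O(\cdot)$ hides polynomials in $n$ and $K$. Let $V$ be the piecewise linear interpolant of $(v_j)$, so $\|V\|_{H^1}\le Cn^4$. Since $q=1+O(h^2)$, the conservation laws give $c_0=m+O(h)$ and $\mathcal E(V)=\mathcal E(u_0)+O(h)$.

Taylor's formula gives $\langle|f'(v_j)D_j-f(v_{j+1})+f(v_{j-1})|\rangle=O(h^2)$. Riemann sums of $H^1$ functions have error $O(h)$. Therefore, for $|k|\le K$,
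$$c_k=\hat V_k+O(h),\qquad \dot c_k=\Big(ik^3-\frac{6ik}{h^2}\Big)c_k-i\varepsilon k\,\widehat{f(V)}_k+O(h).$$
Let $\Pi_K$ project onto $|k|\le K$. Up to the translation in (4), $v=\Pi_KV+O(h)$ in $H^1$, and its residual is $\varepsilon\partial_x\big(f(\Pi_KV)-\Pi_Kf(V)\big)+O(h)$.

Now $\|(1-\Pi_K)g\|_{L^2}\le\|g\|_{H^1}/K$, and $\Pi_K$ does not increase $\|V_x\|_{L^2}$. So the residual norm and the energy excess in (2) are at most $n^C/K+O(h)\le\rho$. Finally, $v(0)=u_0$ because $n\le K<J/2$. ∎

**Lemma 5.** *Let $U$ be a $J$-periodic complex solution of (5) with $\frac12\le|U_j|\le2$ between times $0$ and $\theta$. Then $U(\theta)$ can be computed from $U(0)$ to $b$ bits in size polynomial, and depth polylogarithmic, in $J+|\theta|+b$.*

*Proof.* Let $A$ be the strictly lower triangular part of $L^2$. Its nonzero entries are $A_{j+2,j}=U_{j+1}U_j$, and (5) reads $L'=LA-AL$. On $\ell^2(\mathbb Z)$ define
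$$\Gamma'=\Gamma A,\qquad R'=(L^2-A)R,\qquad \Gamma(0)=R(0)=I.$$
Then $\Gamma$ is unit lower triangular and $R$ is upper triangular. With $S=1+|\theta|$, both matrices and their inverses have norm at most $e^{5S}$.

Differentiation gives $\Gamma L\Gamma^{-1}=L(0)$, and then $\Gamma R=e^{\theta L(0)^2}$. Also $R_{jj}=\exp\int_0^\theta(U_j+U_{j-1})$, so (5) yields
$$U_j(\theta)=U_j(0)\,R_{j+1,j+1}/R_{jj}.$$

By triangularity, $\mathcal M_j$ is the product of the restrictions of $\Gamma$ and $R$ to indices $\le j$. Thus $\|\mathcal M_j^{-1}\|\le e^{10S}$. The vector $x=R^{-1}e_j$ solves $\mathcal M_jx=e_j$, and $x_j=1/R_{jj}$ has modulus at least $e^{-4S}$.

The term of order $i$ in the Dyson series of $R^{-1}$ has bandwidth $2i$ and norm at most $(5S)^i/i!$. Take an integer $D$ that is a large constant multiple of $\lceil S\rceil+b$. Then $x$ is within $2^{-D}$ of a vector supported on $[j-2D,j]$. Replacing the exponential by its Taylor polynomial of degree $D$ changes $\mathcal M_j$ by at most $2^{-D}$.

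After this replacement, minimize $\|\mathcal M_j\tilde x-e_j\|$ over vectors supported on $[j-2D,j]$. This least-squares problem has $O(D)$ nonzero rows and singular values in $[e^{-CS},e^{CS}]$. Its minimum is at most $e^{CS}2^{-D}$, so $\|\tilde x-x\|\le e^{CS}2^{-D}$. The same holds when the entries are computed to $O(D)$ bits. Forming the Taylor polynomial and solving the normal equations requires only matrix products and an inverse. ∎

**Lemma 6.** *For each circuit as in Theorem 2 there are numbers $\tau,M\ge1$ and real functions $F,G$, vanishing on $(-\infty,1]$, with $\tau,M,\|F\|_{C^2},\|G\|_{C^2}$ polynomial, such that the following holds. If $t^*\le\tau$ and a continuous $B:[0,t^*]\to\mathbb C$ satisfies*
$$|B-F-G*\Psi(B)|\le1/M,$$
*then $|B|\le5/2$. If $t^*=\tau$, then $|B(\tau)-\mathrm{val}|\le1/10$.*

*Proof.* **A cubic network.** Give each input bit a node. For a gate whose inputs are the nodes $x_p,x_q\in\{0,1\}$, add four nodes, with local names
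$$x_1=x_p^3+x_q^3,\qquad x_2=x_p^3+x_q^3-1,\qquad x_3=\frac{x_1^3-x_2^3-1}{6},\qquad x_4=1-x_3^3 .$$
Then $x_3$ is the AND of the inputs and $x_4$ is their NAND. We obtain at most $4n$ nodes satisfying $x_i=b_i+\sum_{j<i}w_{ij}x_j^3$, with $|x_i|\le2$ and $\sum_j|w_{ij}|\le2$. The last node equals $\mathrm{val}$.

**Pulses.** The Gaussians $\varphi=e^{-t^2}$ and $\kappa=3(2\pi)^{-1/2}e^{-3t^2/2}$ satisfy $\int_{\mathbb R}\kappa(t-s)\varphi(s)^3ds=\varphi(t)$ and $\int\kappa=\sqrt3$. Choose $M$ large. Multiply both by a fixed piecewise polynomial $C^2$ cutoff, rescaled to equal one on $[-M/2,M/2]$ and vanish outside $[-M,M]$. The identity then holds up to $1/M$.

Make $M$ copies of each node. Number the copies $\alpha=1,2,\dots$, so that $\alpha$ copies node $i(\alpha)=\lceil\alpha/M\rceil$. Place them at the times
$$t_\alpha=5M(\alpha+H\alpha^2+H^2\alpha^3),\qquad H=4(4nM)^2 .$$
A sum of three such times determines the first three power sums of the indices, and hence their multiset. Let $\tau$ be the last time, and define
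$$F=\sum_\alpha b_{i(\alpha)}\varphi(\cdot-t_\alpha),\qquad G=\frac1M\sum_{\alpha,\beta}w_{i(\alpha)i(\beta)}\,\kappa(\cdot-t_\alpha+t_\beta).$$
Then $\|G\|_{L^1}\le14nM$. The intended signal is $B^\circ=\sum_\alpha x_{i(\alpha)}\varphi(\cdot-t_\alpha)$, supported on the windows $W_\alpha=[t_\alpha-M,t_\alpha+M]$.

**Error control.** Suppose $|B-B^\circ|\le M^{-3/4}$ on an initial interval. We improve this to $C/M$. Redefine $B=B^\circ$ outside the interval, which does not change $G*\Psi(B)$ on it. Split that convolution into three parts.

*Times outside all windows* contribute at most $14nM\cdot M^{-9/4}\le1/M$.

*The term $(\alpha,\beta)$ of $G$ acting on a window $W_\gamma$ with $\gamma\ne\beta$* has size at most $C/M$. It is supported within $2M$ of the center $t_\alpha+t_\gamma-t_\beta\in5M\mathbb Z$. If a second such triple has the same center, then $\{\alpha,\gamma,\beta'\}=\{\alpha',\gamma',\beta\}$ as multisets. Since $\beta\notin\{\alpha,\gamma\}$, this forces $\beta'=\beta$. So at most two such terms are present at any time.

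*The terms with $\gamma=\beta$* reproduce the network. Let $d_j$ be the supremum of $|\Psi(B)-\Psi(B^\circ)|$ over all windows of node $j$. Combining the three parts gives
$$|B(t)-B^\circ(t)|\le\frac CM+2\sum_j|w_{i(\alpha)j}|\,d_j\qquad\text{if }|t-t_\alpha|\le2M,\tag{10}$$
and the bound $C/M$ at all other times. In particular, $d_i\le C/M+C\sum_j|w_{ij}|d_j$.

If $x_j=0$, the standing assumption gives $d_j\le M^{-9/4}$. In every gate one of $x_3,x_4$ is zero, and in both cases $d_4\le C/M$. Input nodes obey the same bound. It follows in turn that $d_1,d_2,d_3\le C/M$. These constants do not depend on the depth of the gate.

By (10), $|B-B^\circ|\le C/M\le\frac12M^{-3/4}$. Continuity extends this bound to $[0,t^*]$, and both claims follow. ∎

**Lemma 7.** *Prescribe a sign. There are a real $\chi$ of that sign, real $\nu_e,\xi_e$, complex $B_e^0$, and $P\ge1$, with $E,P,\chi^{\pm1},\xi_e^{\pm1},\nu_e,B_e^0$ polynomial, such that the following holds. Let $t^*\le\tau$, and let $C^1$ functions on $[0,t^*]$ satisfy each equation and initial condition in (8) up to an error $1/P$. Then $|z|,|B_e|\le P$. If $t^*=\tau$, then $|B_0(\tau)/\xi_0-\mathrm{val}|\le1/10$.*

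*Proof.* Constants in $O(\cdot)$ are absolute here. Choose $\mu$ of small modulus and of sign opposite to the prescribed one. Set
$$\lambda=\mu^{-2},\qquad \xi_0=-3\lambda^2,\qquad \chi=1/(\mu\xi_0),\qquad \nu_0=B_0^0=0.$$
Then $B=B_0/\xi_0$ satisfies
$$B'=z+i\Psi(B)/\mu+O(1/P).\tag{11}$$

**The bath.** Let $\mathcal H(t)=3i\mu\lambda^2G(t)-24\lambda^2e^{-9\lambda t}$ on $[0,\tau]$. Continue it linearly to zero at $2\tau$, then by $\mathcal H(-t)=\overline{\mathcal H(t)}$, and then with period $4\tau$. Since $\mathcal H(0)$ is real, the result is Lipschitz with a polynomial constant. Its Fourier coefficients are real. By Cauchy–Schwarz, its partial sums of order $J$ have uniform error at most a polynomial times $J^{-1/2}$. Treat $3\lambda^2F$ in the same way.

With $J$ large and $\omega_j=\pi j/(2\tau)$, we obtain sums $\sum_{|j|\le J}h_je^{i\omega_jt}$ and $\sum_{|j|\le J}f_je^{i\omega_jt}$ within $1/(\lambda\tau)$ of $\mathcal H$ and $3\lambda^2F$ on $[0,\tau]$. After a small real perturbation, each $1/h_j$ is polynomial. For each $j$, introduce $L$ oscillators with
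$$\nu_e=\omega_j,\qquad \xi_e=h_j/L,\qquad B_e^0=f_j/L.$$

Put $Q=2\max_j(|f_j|+|h_j|\lambda\tau+1)$. Suppose that on an initial interval
$$|B|\le3,\qquad |z|\le\lambda,\qquad |B_e|\le Q/L\quad(e\ge1).\tag{12}$$
The cubic term of a bath oscillator is then at most $|\chi|Q^3/(|h_j|L^2)$. Choose $L$ large and then $P$ large. By Duhamel's formula, $LB_e$ is within $1/(2J+1)$ of $f_je^{i\omega_jt}+h_je^{i\omega_j\cdot}*z$. Hence $|B_e|\le Q/(2L)$, and
$$\sum_{e\ge1}B_e=3\lambda^2F+\mathcal H*z+O(1).\tag{13}$$

**Tracking.** Let $Y=F+i\mu\,G*z$. By (11), $i\mu z=\Psi(B)+i\mu B'+O(1/P)$. Integrating by parts, with $P$ large, gives
$$Y=F+G*\Psi(B)+i\mu\,G'*B+O(|\mu|),$$
$$Y'=F'+G'*\Psi(B)+i\mu\,G''*B+O(|\mu|).$$
Since $\mu$ was chosen after $F,G,\tau,M$, we have $|Y'|\le1/|\mu|$ and $|Y-F-G*\Psi(B)|\le1/(2M)$.

By (11) and (13), the vector $X=(B-Y,\ z/\lambda,\ 24e^{-9\lambda\cdot}*z)$ satisfies
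$$X'=\lambda\begin{pmatrix}0&1&0\\-3&0&-1\\0&24&-9\end{pmatrix}X+O(1/|\mu|),\qquad X(0)=O(1/P).$$
The matrix has characteristic polynomial $(s+3)^3$. Thus $|X|\le C/(\lambda|\mu|)=C|\mu|$, which gives $|z|\le\lambda/2$ and $|B-Y|\le1/(2M)$.

Lemma 6 now yields $|B|\le5/2$. All bounds in (12) have improved, so they hold on $[0,t^*]$. The value at time $\tau$ also follows from Lemma 6. ∎

We next fix the frequencies. Call a tuple of nonzero integers *resonant* if its sum and its sum of cubes vanish. Set
$$\ell_e=\sum_{j=0}^5(e+1)^jH^{j+1},\qquad H=10^5(E+1)^5,\qquad \ell=\max_e\ell_e .$$
Comparing digits in base $H$ and using Vandermonde's determinant gives the following independence property.

> **(I)** If $c+\sum_en_e\ell_e=0$ with integers $|c|,|n_e|\le10^3$ and at most six nonzero $n_e$, then every $n_e$ is zero.

Evaluate (6) at $r=N+\ell_e$, and let $\Lambda_e=\{-\mathsf a_e,-\mathsf b_e,\mathsf c_e,\mathsf d_e\}$. By (7), $\Lambda_e\cup\{-1\}$ is resonant. Choose any *signal* $k_e\in\{-\mathsf a_e,\mathsf c_e\}$. The other three elements of $\Lambda_e$ and their negatives are the *pumps*.

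**Lemma 8.** *If $N\ge C\ell^6$, the frequencies (6) of all blocks are distinct, and:*

*(i) a resonant 5-tuple with at least three pump entries is a permutation of $\pm(\Lambda_e\cup\{-1\})$ for some $e$;*

*(ii) a resonant 6-tuple of pumps contains each $k$ as often as $-k$.*

*Proof.* Distinctness follows from $\mathsf b(r)<\mathsf a(r+1)$. We use twice that an integer polynomial with a positive integer root exceeding the moduli of all its coefficients is zero.

(i) Let three pump entries $x_1,x_2,x_3$ have sum $s$, and let $p,q$ be the other entries. Every pump has modulus $2N^2(1+O(\ell/N))$, so $s\ne0$. Resonance means
$$p+q=-s,\qquad pq\,s=(x_1+x_2)(x_2+x_3)(x_3+x_1).\tag{14}$$
If the $x_i$ have one sign, then $pq/s^2$ is close to $8/27$, contradicting $4pq\le s^2$. After a global sign change, the pumps are therefore $x,y,-w$ with $x,y,w>0$.

Take $|p|\le|q|$, so that $|q|\ge s/2$. Since $|x-w|,|y-w|\le CN\ell$, (14) gives $|p|\le C\ell^2$. With $p$ held fixed,
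$$-p\,s(s+p)=(x+y)(x-w)(y-w)\tag{15}$$
is a polynomial equation in $N$ with integer coefficients bounded by $C\ell^6$. So it holds identically in $N$.

Write each positive frequency as $x=2(N+\alpha_x)^2-\beta_x$. For the types $\mathsf a,\mathsf b,\mathsf c,\mathsf d$ in block $e$, the pairs $(\alpha_x-\ell_e,\beta_x)$ are
$$(-\tfrac14,\tfrac98),\qquad(\tfrac14,\tfrac98),\qquad(0,0),\qquad(0,1).$$
Put $X=N+\alpha_w$, $A_x=\alpha_x-\alpha_w$ and $\Delta_x=\beta_x-\beta_w$. Then
$$x-w=4A_xX+2A_x^2-\Delta_x,$$
$$s=2X^2+4(A_x+A_y)X+\cdots,\qquad x+y=4X^2+4(A_x+A_y)X+\cdots.$$
The $X^4$ coefficients of (15) give $p=-16A_xA_y$, so $|A_x|,|A_y|\ge\frac14$. The $X^3$ coefficients then give
$$\phi_x+\phi_y=0,\qquad\text{where }\phi_x=10A_x+\Delta_x/A_x .$$
Hence $|A_x+A_y|\le9/10$. The offsets of the three blocks thus satisfy $|\ell_{e(x)}+\ell_{e(y)}-2\ell_{e(w)}|<2$, and by (I) the blocks coincide.

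Within one block, the values of $\phi_x$ are as follows. A dash marks $A_x=0$, which is excluded.

| | $x=\mathsf a$ | $x=\mathsf b$ | $x=\mathsf c$ | $x=\mathsf d$ |
|---|---|---|---|---|
| $w=\mathsf a$ | – | $5$ | $-2$ | $2$ |
| $w=\mathsf b$ | $-5$ | – | $2$ | $-2$ |
| $w=\mathsf c$ | $-7$ | $7$ | – | – |
| $w=\mathsf d$ | $-3$ | $3$ | – | – |

So $x,y,-w$ are distinct elements of $\Lambda_e$ or of $-\Lambda_e$. By (14) they determine $\{p,q\}$, which proves (i).

(ii) Group the sum of cubes by blocks as $\sum_eP_e(N+\ell_e)$, where
$$P_e(r)=n_{\mathsf a}\mathsf a^3+n_{\mathsf b}\mathsf b^3+n_{\mathsf c}\mathsf c^3+n_{\mathsf d}\mathsf d^3$$
and the $n$'s are the signed multiplicities in block $e$. This sum vanishes identically in $N$. If the largest degree $D$ among the $P_e$ were positive, the coefficient of $N^{D-1}$ would contradict (I). So each $P_e$ is constant.

The odd part of $P_e$ gives $n_{\mathsf a}=n_{\mathsf b}$. Then (7) and the linear independence of $1,\mathsf c^3,\mathsf d^3$ give $n_{\mathsf c}=n_{\mathsf d}=-n_{\mathsf a}$. The signal is not a pump, so one multiplicity is zero. Hence all four are zero. ∎

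**Lemma 9.** *Write $f(m+w)=\sum_jg_jw^j$. Let $v=m+w$ be a $\rho$-solution with mean $m$, $\|w\|_{H^1}\le1$ and $\rho\le\varepsilon^2\le1$. Put $a_k=e^{-ik^3t}\hat w_k$. For $k\ne0$ there are $C^1$ functions $\tilde a_k=\overline{\tilde a_{-k}}$ with*
$$|\tilde a_k-a_k|\le C|k|\varepsilon,\qquad \Big|\partial_t\tilde a_k+i\varepsilon k\sum_{j\ge1}g_jS_{j,k}\Big|\le Ck^2\varepsilon^2 .$$
*Here $S_{j,k}$ is the sum of $a_{k_1}\cdots a_{k_j}$ over resonant tuples $(-k,k_1,\dots,k_j)$.*

*Proof.* With $\Omega=\sum k_i^3-k^3\in\mathbb Z$ and $a_0=0$, we have
$$\dot a_k=-i\varepsilon k\sum_jg_j\sum_{k_1+\dots+k_j=k}e^{i\Omega t}a_{k_1}\cdots a_{k_j}+e^{-ik^3t}\hat{\mathcal R}_k .$$
In particular, $\|\dot a\|_{H^{-1}}\le C\varepsilon$. Define
$$\tilde a_k=a_k+\varepsilon k\sum_jg_j\sum_{\substack{k_1+\dots+k_j=k\\ \Omega\ne0}}\frac{e^{i\Omega t}}{\Omega}a_{k_1}\cdots a_{k_j}.$$
The first bound follows from $\|a\|_{\ell^1}\le C$. Differentiating the exponentials cancels all terms with $\Omega\ne0$. The remaining errors are controlled by $|\hat{\mathcal R}_k|\le2|k|\rho$ and
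$$\sum_{k_1+\dots+k_j=k}|\dot a_{k_1}||a_{k_2}|\cdots|a_{k_j}|\le C|k|\,\|\dot a\|_{H^{-1}}\|a\|_{H^1}^{j-1}.$$
The last inequality holds because $H^1$ is an algebra. Since $a\in C(H^1)\cap C^1(H^{-1})$, it also justifies termwise differentiation. ∎

### Proof of Theorem 1

If $\deg f\le1$, each Fourier mode evolves by an explicit phase. Otherwise take $K$ and $J$ from Lemma 4.

Put $P_j=1+\alpha v_j$ and $Q_j=1+\beta v_j$. Then (3) gives
$$\partial_\theta\log P_j=Q_j(P_{j+1}-P_{j-1}),\qquad \partial_\theta\log Q_j=P_j(Q_{j+1}-Q_{j-1}).$$
So both $P_jQ_{j+1}$ and $Q_jP_{j+1}$ solve (5). Their difference is $(\alpha-\beta)(v_j-v_{j+1})$.

The coefficients of $q$ show that $|\alpha|,|\beta|\le Ch\sqrt\varepsilon$ and $|\alpha-\beta|\ge\varepsilon h^2/C$ for small $h$. By the first bound and Lemma 4, Lemma 5 applies to both solutions at the polynomial time $\theta=-3q(0)T/h^3$. By the second bound, the differences $v_j(T)-v_{j+1}(T)$ are recovered with a polynomial loss of accuracy.

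Their discrete Fourier coefficients are $(1-e^{ikh})c_k(T)$. So Algorithm 1 evaluates (4) at time $T$ to accuracy $\rho$, and every step is in NC. ∎

### Proof of Theorem 2

**Parameters.** Since $\deg f\ge4$, we can fix a rational $m$ at which the Taylor coefficients of $f$ satisfy $g_3g_4\ne0$. Let $\gamma=24g_4$. Apply Lemma 7 with $\chi g_3<0$, and choose the signals so that $k_e\xi_e<0$.

Choose $N$ large. Define positive numbers $\zeta,\Pi_e,\Sigma_e$ by
$$\chi=-48g_3N^4\zeta^2,\qquad \xi_e=-\gamma^2k_e\Pi_e,\qquad \Sigma_e=\sum_{k\in\Lambda_e}k^2 .$$
Finally choose $\sigma$ small, and set
$$\varepsilon=\sigma^8,\qquad \rho=\varepsilon^2,\qquad T=\tau/(\varepsilon\sigma^3).$$
Below, $O(\cdot)$ hides polynomial factors that do not depend on $\sigma$.

**Initial data.** Let $y_{k_e}^0=i\zeta B_e^0/(\gamma\sqrt{\Pi_e})$. Exactly two of the three pumps in $\Lambda_e$ share a sign. Choose $y_k^0>0$ with $(y_k^0)^2=\theta_e/|k|$ for those two and $(y_k^0)^2=2\theta_e/|k|$ for the third. Fix $\theta_e$ so that the product of the three squares is $\Pi_e$.

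The sum of $k(y_k^0)^2$ over these pumps is then zero. Change one of the three squares by $O(\sigma)$ so that
$$3g_3\Big[\frac1\sigma\sum_{k\in\Lambda_e\setminus k_e}k(y_k^0)^2+\Big(k_e-\frac{\Sigma_e}{k_e}\Big)|y_{k_e}^0|^2\Big]=\nu_e.\tag{16}$$

Let $u_0=m+w_0$. For $k\in\Lambda_e$, the Fourier coefficient of $w_0$ is $\sigma y_k^0$ at a pump and $\sigma^{3/2}y_k^0$ at the signal. The coefficients at $-k$ are the conjugates, and all others vanish. Round the coefficients to rationals with error at most $\sigma^8$.

**A priori bounds.** Let $v=m+w$ be any $\rho$-solution. While $\|w\|_{H^1}\le1$, the energy inequality gives $\|w_x\|_{L^2}^2\le\|\partial_xw_0\|_{L^2}^2+C\varepsilon$. By continuity,
$$\|w(t)\|_{H^1}=O(\sigma)\quad\text{on }[0,T].$$
The same argument and Fact 3 show that the exact solution exists on $[0,T]$. Moreover $\partial_t\|w\|_{L^2}^2=2\langle\mathcal R,w\rangle$, so $\|w\|_{L^2}^2$ changes by $O(T\rho\sigma)=O(\sigma^6)$.

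Apply Lemma 9, and put $\vartheta(t)=\varepsilon\int_0^t(g_1+3g_3\|w\|_{L^2}^2)$. Define $y_k=\sigma^{-1}e^{ik\vartheta}\tilde a_k$ for pumps, and $y_k=\sigma^{-3/2}e^{ik\vartheta}\tilde a_k$ for $k=1$ and $k=k_e$. Also set
$$I_k=\frac{|\tilde a_k|^2}{\sigma^3},\qquad Z_e=\prod_{k\in\Lambda_e}y_k,\qquad z=\frac{y_1}{\zeta},\qquad B_e=-\frac{i\gamma Z_e}{\zeta}.$$
We regard these as functions of the slow time $\varepsilon\sigma^3t\in[0,\tau]$, with derivatives denoted by primes. Suppose that on an initial interval
$$|z|,|B_e|\le2P,\qquad |I_k-I_k(0)|\le1\quad\text{for every pump }k.\tag{17}$$

Let $a^\perp$ be the restriction of $a$ to all non-pump frequencies. The near conservation of $\|w\|_{L^2}^2$ and (17) give $\|a^\perp\|_{\ell^2}^2=O(\sigma^3)$. So every $y_k$ is $O(1)$. We also have
$$\|a\|_{\ell^1}=O(\sigma),\qquad \|a^\perp\|_{\ell^1}\le C\|a^\perp\|_{\ell^2}^{1/2}\|w\|_{H^1}^{1/2}=O(\sigma^{5/4}).$$
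These bounds cover the infinitely many modes outside our construction.

**Resonant terms.** We have $S_{1,k}=a_k$ and $S_{2,k}=0$. For three factors, $\Omega=-3(k_1+k_2)(k_2+k_3)(k_3+k_1)$, which gives
$$S_{3,k}=3\big(\|w\|_{L^2}^2-|a_k|^2\big)a_k.$$
In $S_{4,k}$, each designed resonance containing $-k$ appears in 24 orders. By Lemma 8(i), every other resonant 5-tuple has at most two pump entries.

If $k=1$ or $k=k_e$, those other terms total at most $C\|a\|_{\ell^1}^2\|a^\perp\|_{\ell^2}^2=O(\sigma^5)$. The sums with $j\ge5$ are also $O(\sigma^5)$.

If $k$ is a pump, the other terms of $S_{4,k}$ total at most
$$C\|a\|_{\ell^1}\|a^\perp\|_{\ell^1}\|a^\perp\|_{\ell^2}^2=O(\sigma^{21/4}).$$
The terms of $S_{5,k}$ with a non-pump factor are $O(\sigma^{11/2})$. By Lemma 8(ii), its remaining terms sum to $a_k$ times a real number of size $O(\sigma^4)$. The sums with $j\ge6$ are $O(\sigma^6)$.

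For $k\in\Lambda_e$, write $W_k=y_1\prod_{l\in\Lambda_e\setminus k}\bar y_l$. Lemma 9 becomes
$$\begin{aligned}
y_1'&=3ig_3|y_1|^2y_1-i\gamma\textstyle\sum_eZ_e+O(\sigma^{1/2}),\\
y_k'&=3ig_3kI_ky_k-i\gamma kW_k+O(\sigma^{1/2})&&(k=k_e),\\
y_k'&=i(3g_3kI_k+\psi_k)y_k-i\sigma\gamma kW_k+O(\sigma^{5/4})&&(k\in\Lambda_e\setminus k_e),
\end{aligned}\tag{18}$$
where $\psi_k=O(\sigma)$ is real.

**Reduction to the oscillators.** The rapid rotation of the pumps does not affect their moduli. For all four $k\in\Lambda_e$, (18) gives
$$I_k'=2\gamma k\operatorname{Im}(y_1\bar Z_e)+O(\sigma^{1/4}).$$
Integrating,
$$I_k-I_k(0)=\frac{k}{k_e}\big(I_{k_e}-I_{k_e}(0)\big)+O(\sigma^{1/4}).\tag{19}$$
By (17), the product of $|y_k|^2$ over the pumps in $\Lambda_e$ is $\Pi_e+O(\sigma)$. Hence
$$I_{k_e}=\frac{|Z_e|^2}{\Pi_e}+O(\sigma)=-\frac{\zeta^2k_e}{\xi_e}|B_e|^2+O(\sigma).\tag{20}$$

The product rule, followed by (16) and (19), gives
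$$\begin{aligned}
Z_e'&=3ig_3\Big(\sum_{k\in\Lambda_e}kI_k\Big)Z_e-i\gamma k_e\Pi_ey_1+O(\sigma^{1/2})\\
&=i\Big(\nu_e+3g_3\frac{\Sigma_e}{k_e}I_{k_e}\Big)Z_e-i\gamma k_e\Pi_ey_1+O(\sigma^{1/4}).
\end{aligned}$$
Substituting (20) and the definitions of $\zeta$ and $\Pi_e$, we obtain
$$z'=\sum_eB_e+3ig_3\zeta^2|z|^2z+O(\sigma^{1/2}),$$
$$B_e'=i\Big(\nu_e+\frac{\Sigma_e}{16N^4}\frac{\chi}{\xi_e}|B_e|^2\Big)B_e+\xi_ez+O(\sigma^{1/4}).$$
The initial values are $z(0)=O(\sigma)$ and $B_e(0)=B_e^0+O(\sigma)$.

**Closing the argument.** We have $|\Sigma_e/(16N^4)-1|\le C\ell/N$ and $\zeta^2\le C|\chi|N^{-4}$. The quantities $P,\chi,\xi_e,\ell$ were fixed before $N$, and $N$ before $\sigma$. So under (17), the system (8) holds up to errors $1/P$. Lemma 7 gives $|z|,|B_e|\le P$.

Since $\zeta^2|k_e|\le C|\chi|N^{-2}$, (20) gives $I_{k_e}\le1/10$. Then (19) gives $|I_k-I_k(0)|\le1/2$. Thus (17) improves strictly, and it holds on all of $[0,\tau]$.

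At the final time, (20) yields
$$|\hat v_{k_0}(T)|=\Theta\big(|B_0(\tau)/\xi_0|+O(\sigma^{1/2})\big),\qquad \Theta=\sigma^{3/2}\zeta\,|k_0\xi_0|^{1/2}.$$
Lemma 7 gives the claimed bound, with room to round $\Theta$ to a rational. For small $\sigma$ we also have $\Theta\ge10\rho$ and $\|w\|_{H^1}\le1/n$.

**Cost of the reduction.** A fixed number of parameters were chosen, in the order $M,\mu,J,L,P,N,\sigma$. Each is a fixed power of $n$ up to sign, so the instance has polynomial size.

The functions $F$ and $G$ depend only on the wiring and the input bits, and not on the values of the gates. Their Fourier coefficients are needed to inverse-polynomial accuracy, which Riemann sums of polynomial length provide. All remaining data are explicit elementary expressions. Hence the reduction is in NC. ∎

### Proof of Corollary 3

(a) An output of $\mathrm{Integrate}(f)$ on the instance of Theorem 2 determines $|\hat v_{k_0}(T)|/\Theta$ to within $1/10$. It therefore determines $\mathrm{val}$. Combine this with Fact 1 and Theorem 1.

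(b) Let $D=\sigma^{-4}$, an integer. If $u$ solves (1) with $\varepsilon=D^{-2}$, then $u(D^3t,Dx)$ solves it with $\varepsilon=1$. The output appears at frequency $Dk_0$ and time $T/D^3=\tau\sigma\le1$.

(c) The Fourier–Galerkin truncation of (1) to $|k|\le K$ conserves the mean, the $L^2$ norm and the energy. Under either hypothesis, these bound its $H^1$ norm by $n^C$, independently of $K$. For $\deg f=4$ this uses $\int|v|^5\le C\|v\|_{L^2}^{7/2}\|v\|_{H^1}^{3/2}$. Its residual is then at most $n^C/K$ in $H^{-1}$, so it is a $\rho$-solution for large $K$.

The truncation is a polynomial ODE of fixed degree, whose dimension, coefficients and trajectory are polynomially bounded. Around each time, its solution is holomorphic and polynomially bounded on a disc of inverse-polynomial radius. Taylor steps of half that radius, with polynomially many terms and bits, make the local errors small enough to offset the Grönwall factor $\exp(n^C)$. This computes the final state in polynomial time. ∎
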